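# Polynomial Programs with Hollows

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal F$ be a quadratically constrained subset of the unit ball that satisfies the linear independence constraint qualification. Let $\mathcal G$ be obtained by deleting disjoint open ellipsoids contained in $\mathcal F$. Yang, Anstreicher and Burer showed that such hollows preserve the tightness of semidefinite relaxations for quadratic objectives. We study objectives of any fixed degree. When the axis ratios of the ellipsoids are bounded, we prove that Lasserre's relaxation of order $r$ has error $O((\log r/r)^3)$ on $\mathcal G$. The constant is independent of the number, sizes and positions of the hollows, which may touch. The exponent 3 is optimal: in dimension at least 15, for every large $r$, some cubic on a ball with one spherical hollow has error $\Omega(r^{-3}\log^{-12}r)$. With no restriction on the axis ratios, we prove the uniform bound $O(r^{-2})$. The same bound holds for mixed-integer polynomial programs on a box, however many values the discrete variables take.

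**Keywords** polynomial optimization · semidefinite programming · Lasserre hierarchy · convergence rate

**Mathematics Subject Classification (2020)** 90C22 · 90C23 · 90C26 · 90C11

## 1 Introduction

Let
$$\mathcal F:=\{x\in\mathbb R^n: f_i(x)\ge 0\ (i=1,\dots,m)\}$$
be a nonempty set defined by polynomials of degree at most two, with $f_1(x)=1-\|x\|^2$. Every bounded quadratically constrained set takes this form after rescaling and adding a redundant constraint. For $k=1,\dots,l$, consider the ellipsoids
$$\mathcal E_k:=\{x: g_k(x)\le 0\},\qquad g_k(x):=(x-b_k)^TW_k(x-b_k)-\rho_k,$$
where $W_k\succ0$ and $\rho_k>0$. Following [20], we call them *non-intersecting hollows* if they lie in $\mathcal F$ and have pairwise disjoint interiors. The set $\mathcal G:=\mathcal F\setminus\bigcup_k\operatorname{int}(\mathcal E_k)$ then contains $\operatorname{bd}(\mathcal F)$ and every $\operatorname{bd}(\mathcal E_k)$. The *axis ratio* of a hollow is the length of its longest axis divided by that of its shortest.

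We study
$$v(p,\mathcal G):=\min\{p(x):x\in\mathcal G\},$$
where $p$ is a polynomial of degree at most $d$, and $d\ge2$. For quadratics, the hollows cost nothing.

**Proposition 1** ([20, Theorem 1]) *Let $p$ be quadratic and the hollows non-intersecting. If the Shor relaxation of $\min\{p(x):x\in\mathcal F\}$ is tight, then adding the linearizations of $g_k\ge0$ gives a tight relaxation of $v(p,\mathcal G)$. In particular, this holds when $\mathcal F$ is a ball.*

For $d\ge3$, the role of the Shor relaxation is played by Lasserre's hierarchy [12]. Let $\mathcal M_r$ be the cone of polynomials
$$\sigma_0+\sum_i\sigma_if_i+\sum_k\sigma'_kg_k$$
in which the multipliers are sums of squares (SOS) and each term has degree at most $2r$. A linear functional $L$ on polynomials of degree at most $2r$ is *feasible of order $r$* if $L(1)=1$ and $L\ge0$ on $\mathcal M_r$. The semidefinite program
$$v_r(p,\mathcal G):=\inf\{L(p): L\text{ is feasible of order }r\}$$
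gives a lower bound on $v(p,\mathcal G)$, and $r=1$ is the Shor relaxation.

We ask whether the error $v-v_r$ can be bounded independently of the hollows, and at what rate. The set $\mathcal G$ can have arbitrarily many constraints, arbitrarily small volume, and cusps where hollows touch.

Our main result determines the exponent of this rate when the axis ratios are bounded. Suppose $\mathcal F$ satisfies the linear independence constraint qualification (LICQ): at each point of $\mathcal F$, the active $f_i$ have linearly independent gradients. No constraint qualification is imposed on $\mathcal G$. Then the error is $O((\log r/r)^3)$, uniformly over all non-intersecting hollows of axis ratio at most $\alpha$; see Theorem 2. For $n\ge15$ and $d\ge3$, one spherical hollow in a ball attains this rate up to logarithmic factors; see Theorem 3. In that sense, on a ball, any number of such hollows is no worse than one. For arbitrary axis ratios we obtain $O(r^{-2})$, and a weaker uniform rate when $\mathcal F$ has no constraint qualification; see Theorem 1.

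Proposition 1 has been extended to other non-intersecting quadratic constraints [10, 11], again for quadratic objectives. Rates for general polynomial objectives belong to a separate literature. For the sphere and the ball, the rate $O(r^{-2})$ is proved in [7, 17]. For the cube it holds when products of constraints are added [13], and up to logarithmic factors without them [8]. A lower bound $\Omega(r^{-8})$ for the cube is given in [2]. General semialgebraic sets are treated in [1, 9, 14, 19], with constants that depend on the description of the set. We know of no earlier rate for $d\ge 3$ that is uniform in the hollows.

Several ingredients of our proofs come from this literature. We use polynomial kernels as in [7, 13, 17], reweighting by sums of squares as in [3], and error bounds as in [1, 19]. The lower bound combines Stengle's use of polynomial inequalities [18] with the leading-form obstruction in [16]. The main new step is Lemma 4, which shows that a sufficiently concentrated feasible functional makes only a third-order error.

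Section 3 contains the lower bound and shows that the non-intersecting assumption cannot be dropped. Section 4 treats discrete variables.

## 2 Uniform Bounds with Hollows

Write $\|p\|$ for the largest absolute value of a coefficient of $p$. In the proofs of upper bounds, we divide $p$ by $\|p\|$ and subtract a constant so that $v(p,\mathcal G)=0$. The letter $C$ denotes constants that depend only on $n$, $d$, the polynomials $f_i$ and, where it is mentioned, $\alpha$.

Scaling a constraint does not change $\mathcal M_r$. We therefore assume that $\lambda_{\max}(W_k)=1/4$ and that every constraint $a\in\{f_i\}\cup\{g_k\}$ is at most 1 on the unit ball. By the S-lemma, $1-a\in\mathcal M_1$ and $1\pm x_i\in\mathcal M_1$. The Markov–Lukács theorem then gives the following fact.

> **(U)** If a univariate polynomial $P$ of degree $D$ is nonnegative on $[0,1]$, then $P(a)\in\mathcal M_{D+1}$. If it is nonnegative on $[-1,1]$, then $P(x_i)\in\mathcal M_{D+1}$.

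We also use that nonnegative quadratics are SOS, and that feasible functionals satisfy the Cauchy–Schwarz inequality.

**Lemma 1** *Let $\Lambda$ be feasible of order $d+4$, let $\|y\|\le1$, and put $u:=x-y$. Let $P_j$ be the Taylor polynomial of $p$ at $y$ of degree $j\in\{1,2\}$. Then*
$$|\Lambda(p-P_j)|\le C\,\Lambda(\|u\|^2)^{1/2}\Lambda(\|u\|^{2j})^{1/2}.$$

*Proof* Telescoping shows that $1-x^{2\beta}\in\mathcal M_{|\beta|}$. Hence
$$C\|S\|^2-S^2\in\mathcal M_d\qquad\text{whenever }\deg S\le d.\tag{1}$$
The remainder $p-P_j$ is a sum of at most $C$ terms $u_iu^\beta S$ with $|\beta|=j$ and $\|S\|\le C$. By Cauchy–Schwarz and (1), $\Lambda(u_iu^\beta S)^2\le C\Lambda(u_i^2)\Lambda(u^{2\beta})$. ∎

By (1), $|L(p)|\le C$ whenever $L$ is feasible of order at least $d$. So it suffices to prove our bounds for large $r$.

We will decompose a functional of high order into concentrated functionals of low order. This takes two kernels. The first locates a coordinate to within $h$. The second locates the *square root* of a constraint to within $h$, and is therefore much sharper near the boundary.

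**Lemma 2** *Let $\nu$ be a large odd integer and $h:=1/\nu$. There are univariate SOS polynomials $U_c$ of degree $O(\nu)$ and $V_s$ of degree $O(\nu\log\nu)$, depending polynomially on $c\in[-2,2]$ and $s\in[0,2]$, such that*
$$1-Ch^4\le\int U_c(t)\,dc\le1,\qquad \int (t-c)^4U_c(t)\,dc\le Ch^4\qquad(-1\le t\le1),$$
$$1-Ch^4\le\int V_s(t)\,ds\le1,\qquad \int \frac{(t-s^2)^4}{(s^2+h^2)^2}V_s(t)\,ds\le Ch^4\qquad(0\le t\le1).$$

*Proof* Let $T_\nu$ be the Chebyshev polynomial. Let $J(t)$ be the positive multiple of $(T_\nu(t/3)/t)^6$ with $\int_{-3}^3J^2=1$. This polynomial is even and nonnegative. Since $|T_\nu(\sin\vartheta)|=|\sin\nu\vartheta|$,
$$J(t)^2\le Ch^{-1}(1+|t|/h)^{-12}\qquad(|t|\le3).\tag{2}$$
Thus $U_c(t):=J(t-c)^2$ has the required properties.

The polynomial $J(y-s)+J(y+s)$ is even in $y$, so it equals $A_s(y^2)$ for some polynomial $A_s$. Put $D(t):=\frac12\int_0^2A_s(t)^2ds$. The value $A_s(y^2)^2$ lies between $J(y-s)^2+J(y+s)^2$ and twice that sum. Hence $1/4\le D\le1$ on $[0,1]$. Define
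$$V_s:=\tfrac12A_s^2\sum_{i=0}^{2j}(1-D)^i .$$
A geometric sum of even degree is positive on $\mathbb R$, so $V_s$ is SOS. Moreover $\int V_s\,ds=1-(1-D)^{2j+1}$, which lies in $[1-h^4,1]$ on $[0,1]$ for some $j=O(\log\nu)$.

Finally, $V_s\le2A_s^2$ on $[0,1]$. For either choice of sign,
$$\frac{(y^2-s^2)^4}{(s^2+h^2)^2}\le C\big((y\pm s)^4+h^{-4}(y\pm s)^8\big).$$
The last estimate of the lemma now follows from (2). ∎

**Lemma 3** *Let $\mathcal A$ be a set of at most $C$ constraints. For $\omega=(c,s)\in[-2,2]^n\times[0,2]^{\mathcal A}$, put*
$$E_\omega(x):=h^4+\|x-c\|^4+\sum_{a\in\mathcal A}\frac{(a(x)-s_a^2)^4}{(s_a^2+h^2)^2}.$$
*Suppose $B\ge1$ satisfies $\Lambda(p)\ge-B\Lambda(E_\omega)$ for all $\omega$ and all $\Lambda$ feasible of order $d+4$. Then $v_r(p,\mathcal G)\ge-CBh^4$ for $r\ge C\nu\log\nu$. If $\mathcal A$ is empty, $r\ge C\nu$ suffices.*

*Proof* Let $L$ be feasible of order $r$, and consider the SOS polynomial
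$$K_\omega:=\prod_iU_{c_i}(x_i)\prod_{a\in\mathcal A}V_{s_a}(a).$$
If $L(K_\omega)>0$, then $L(K_\omega\,\cdot)/L(K_\omega)$ is feasible of order $d+4$. If $L(K_\omega)=0$, then Cauchy–Schwarz gives $L(K_\omega p)=0$. In both cases,
$$L(K_\omega p)\ge-B\,L(K_\omega E_\omega).\tag{3}$$

We integrate (3) over $\omega$. The polynomial $\int K_\omega\,d\omega$ is a product $\pi_1\cdots\pi_q$, where each factor is a univariate SOS polynomial in one coordinate or one constraint. By (U), each inequality of Lemma 2 has a certificate, and this certificate can be multiplied by the remaining SOS factors. Removing the factors one at a time, and using that $n\sum_iu_i^4-\|u\|^4$ is SOS, we obtain
$$L(\pi_1\cdots\pi_j)\le1\quad(j\le q),\qquad \int L(K_\omega E_\omega)\,d\omega\le Ch^4 .$$
Hence $L(\pi_1\cdots\pi_q\,p)\ge-CBh^4$.

With $\Pi_j:=\pi_1\cdots\pi_{j-1}$, we have $1-\pi_1\cdots\pi_q=\sum_j(1-\pi_j)\Pi_j$. By (1) and (U),
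$$L\big(p(1-\pi_j)\Pi_j\big)^2\le L(p^2\Pi_j)\,L\big((1-\pi_j)^2\Pi_j\big)\le Ch^8.$$
Therefore $L(p)\ge-CBh^4$. ∎

Our first theorem allows ellipsoids of any shape. By the Łojasiewicz inequality, there is $\theta\in(0,1]$ such that
$$\operatorname{dist}(x,\mathcal F)\le C\max\{0,-f_1(x),\dots,-f_m(x)\}^\theta\qquad(\|x\|\le1).\tag{4}$$
Under LICQ one can take $\theta=1$, by [15] and compactness.

**Theorem 1** *If $\mathcal F$ satisfies (4) and the hollows are non-intersecting, then*
$$v(p,\mathcal G)-v_r(p,\mathcal G)\le C\|p\|\,r^{-2\theta}\qquad(r\ge d),$$
*where $C$ does not depend on the hollows.*

*Proof* Let $\Lambda$ be feasible of order $d+4$. Put $\bar x:=\Lambda(x)$ and $\sigma^2:=\Lambda(\|x-\bar x\|^2)$, so that $\|\bar x\|\le1$ and $\sigma\le1$. We claim that $p(\bar x)\ge-C\sigma^{2\theta}$. This is clear if $\bar x\in\mathcal G$.

Suppose $\bar x\notin\mathcal F$. From $\Lambda(f_i)\ge0$ we get $f_i(\bar x)\ge-C\sigma^2$. By (4), $\bar x$ is within $C\sigma^{2\theta}$ of $\operatorname{bd}(\mathcal F)\subseteq\mathcal G$, and the claim follows.

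Suppose $\bar x\in\operatorname{int}(\mathcal E_k)$. From $\Lambda(g_k)\ge0$ we get $g_k(\bar x)\ge-\sigma^2/4$. Let $e$ be a unit eigenvector of $W_k$ with eigenvalue $1/4$. Then
$$g_k(\bar x+\tau e)=\tfrac14(\tau-\tau_1)(\tau-\tau_2),\qquad \tau_1<0<\tau_2,\quad|\tau_1\tau_2|\le\sigma^2.$$
Both points $\bar x+\tau_je$ lie in $\mathcal G$. Linear interpolation between them gives $p(\bar x)\ge-C|\tau_1\tau_2|$, which proves the claim.

Lemma 1 now yields $\Lambda(p)\ge-C\sigma^{2\theta}$. Take $\mathcal A=\emptyset$ and $w:=\Lambda(E_\omega)^{1/4}$. Since $w\ge\max\{\sigma,h\}$, we have $\sigma^{2\theta}\le h^{2\theta-4}w^4$. Apply Lemma 3 with $B=Ch^{2\theta-4}$ and $\nu$ proportional to $r$. ∎

This proof gives away the whole second-order term of $p$. To keep it, we expand at the minimizer of a penalized problem instead of at the mean. When that minimizer lies on a hollow, the rest of the hollow's boundary bounds the Hessian of the Lagrangian from below.

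**Lemma 4** *Suppose $\mathcal F$ satisfies LICQ. Suppose there are at most $(d-1)^n$ hollows, that they are pairwise disjoint and contained in $\operatorname{int}(\mathcal F)$, and that their axis ratios are at most $\alpha$. Let $\Lambda$ be feasible of order $d+4$. Assume that $c\in[-2,2]^n$, $w>0$ and numbers $\gamma_a\ge0$ satisfy*
$$\Lambda(\|x-c\|^4)\le w^4,\qquad\Lambda\big((a-\gamma_a)^2\big)\le w^2(\gamma_a+w^2)\quad\text{for every constraint }a.\tag{5}$$
*Then $\Lambda(p)\ge-Cw^3$.*

*Proof* We use a parameter $M\ge1$, to be fixed at the end. Until then, $C$ is independent of $M$, while $C_M$ may depend on it. Since $|\Lambda(p)|\le C$, we may assume that $w$ is small in terms of $M$.

*Step 1: the penalty.* Let $q_a$ be the homogeneous quadratic part of $a$. The function $\ell_a:=a-\gamma_a-q_a(x-c)$ is affine and has bounded gradient. For suitable $C$, the polynomial $C\|u\|^4-q_a(u)^2$ is a product of two nonnegative quadratics. So (5) gives $\Lambda(\ell_a^2)\le Cw^2(\gamma_a+w^2)$. Define the convex quadratic
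$$N:=M\|x-c\|^2+\sum_a\frac{\ell_a^2}{\gamma_a+w^2},$$
and let $N_1$ be the same function with $M=1$. Then $\Lambda(N_1)\le Cw^2$.

Apply Proposition 1 to $N_1$, on the unit ball with our hollows. It gives a point $x'$ of the ball, outside the open hollows, with $N_1(x')\le\Lambda(N_1)\le Cw^2$. For each $a=f_i$,
$$a(x')\ge\gamma_a-Cw\sqrt{\gamma_a+w^2}-Cw^2\ge-Cw^2.$$
A point of $\mathcal F$ nearest to $x'$ is either $x'$ or a boundary point, so it lies in $\mathcal G$. By (4) with $\theta=1$, it is within $Cw^2$ of $x'$. Hence $N_1\le Cw^2$ there too. Since $N\le MN_1$, there is a constant $C_0\ge1$, independent of $M$, such that $R^2:=C_0Mw^2$ satisfies
$$\Lambda(N)\le R^2/2,\qquad\min_{\mathcal G}N<R^2.$$

The ratio $(p+w^3)/(R^2-N)$ attains a minimum $\mu>0$ on $\{x\in\mathcal G:N(x)<R^2\}$, say at $y$. Then
$$\varphi:=p+w^3+\mu(N-R^2)$$
is nonnegative on all of $\mathcal G$ and vanishes at $y$.

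*Step 2: estimates at $y$.* Put $u:=x-y$ and $t_a(u):=\nabla a(y)^Tu$. From $N(y)<R^2$ we get $\|y-c\|\le Cw$ and $|\ell_a(y)|\le R\sqrt{\gamma_a+w^2}$. Hence
$$|a(y)-\gamma_a|\le CR\sqrt{\gamma_a+w^2},\qquad\text{and so}\qquad\gamma_a+w^2\le C\big(a(y)+R^2\big).$$
Since $t_a=(a-\gamma_a)+(\gamma_a-a(y))-q_a(u)$, it follows that
$$\Lambda(\|u\|^4)\le Cw^4,\qquad\Lambda(t_a^2)\le CR^2\big(a(y)+R^2\big).\tag{6}$$
Also $\|\nabla N(y)\|\le CMw+CR/w\le C\sqrt M$. Let $P_2$ be the quadratic Taylor polynomial of $p$ at $y$. By Lemma 1, $|\Lambda(p-P_2)|\le Cw^3$.

*Step 3: $y\in\operatorname{int}(\mathcal F)$.* Because $\Lambda(p)\ge\Lambda(\varphi)-w^3$, it suffices to bound $\Lambda(\varphi)$. If $y$ lies on no hollow, then $\varphi-(p-P_2)$ is a positive semidefinite form in $u$, and we are done.

Otherwise exactly one $g=g_k$ vanishes at $y$. The first-order optimality condition gives
$$\varphi=\lambda g+H(u)+(p-P_2)$$
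with $\lambda\ge0$ and $H$ a quadratic form. For a vector $z$ with $t_g(z)\ne0$, put $\tau:=-t_g(z)/q_g(z)$. Then $y+\tau z\in\operatorname{bd}(\mathcal E_k)\subseteq\mathcal G$, so $\tau^2H(z)\ge-C|\tau|^3\|z\|^3$. As $q_g(z)\ge\|z\|^2/(4\alpha^2)$,
$$H(z)\ge-C|t_g(z)|\,\|z\|\ge-C\big(w\|z\|^2+t_g(z)^2/w\big).$$
By continuity this holds for all $z$. Now (6) and $g(y)=0$ give $\Lambda(H)\ge-C_Mw^3$. Together with $\Lambda(g)\ge0$, this yields $\Lambda(\varphi)\ge-C_Mw^3$.

*Step 4: $y\in\operatorname{bd}(\mathcal F)$.* Write $t_i$ for $t_{f_i}$ and put $\beta:=1+\mu\sqrt M$. No $g_k$ is active at $y$. By LICQ, $\nabla\varphi(y)=\sum_i\lambda_i\nabla f_i(y)$, where $0\le\lambda_i\le C\beta$ and $\lambda_if_i(y)=0$. Therefore
$$p-\sum_i\lambda_if_i=p(y)-\mu\nabla N(y)^Tu+H(u)+(p-P_2)\tag{7}$$
for a quadratic form $H$ of norm at most $C\beta$. We have $p(y)=\mu(R^2-N(y))-w^3$. Convexity of $N$ gives $\nabla N(y)^T\Lambda(u)\le\Lambda(N)-N(y)$. Hence
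$$\Lambda(p)\ge\tfrac12\mu R^2+\Lambda(H)-Cw^3.\tag{8}$$

To bound $\Lambda(H)$, let $I:=\{i:f_i(y)\le MR^2\}$. Since $w$ is small, LICQ and compactness show that the matrix with rows $\nabla f_i(y)^T$, $i\in I$, has a right inverse of norm at most $C$. On its kernel $Z$, define
$$|z|_*^2:=\frac{\|z\|^2}{R^2}+4\sum_{i\notin I}\frac{t_i(z)^2}{f_i(y)^2}.$$

Let $z\in Z$ with $|z|_*=1$. The implicit function theorem gives points $x_\pm$, within $C\|z\|^2$ of $y\pm z$, with $f_i(x_\pm)=f_i(y)$ for $i\in I$. For $i\notin I$ we have $f_i(x_\pm)\ge f_i(y)/2-CR^2\ge0$ once $M$ is large. So $x_\pm\in\operatorname{bd}(\mathcal F)\subseteq\mathcal G$, and the left side of (7) is nonnegative at both points. Averaging the two inequalities and using $p(y)\le\mu R^2$, we obtain
$$H(z)\ge-\mu R^2|z|_*^2-C(\mu\sqrt M+\beta R)\|z\|^2.\tag{9}$$
By homogeneity, (9) holds on all of $Z$.

Now write $u=z+e$, where $z$ is the orthogonal projection of $u$ onto $Z$. By (6),
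$$\Lambda(\|z\|^2)\le Cw^2,\qquad\Lambda(\|e\|^2)\le CMR^4,\qquad\Lambda(t_i(z)^2)\le CR^2f_i(y)\quad(i\notin I).$$
Thus $\Lambda(|z|_*^2)\le C/M$. Cauchy–Schwarz gives $|\Lambda(H(u)-H(z))|\le C\beta w\sqrt MR^2$. Combining these estimates with (8) and (9),
$$\Lambda(p)\ge\mu R^2\Big(\tfrac12-\frac{C}{\sqrt M}-CMw\Big)-C_Mw^3.$$
Fix $M$ large. The term in parentheses is then positive for all small $w$. ∎

**Theorem 2** *If $\mathcal F$ satisfies LICQ and the hollows are non-intersecting with axis ratios at most $\alpha$, then*
$$v(p,\mathcal G)-v_r(p,\mathcal G)\le C\|p\|\Big(\frac{\log r}{r}\Big)^3\qquad(r\ge d),$$
*where $C$ depends only on $n$, $d$, $\alpha$ and $f_1,\dots,f_m$.*

*Proof* Replace each $g_k$ by $g_k+\eta$ for a small $\eta>0$. This cannot increase $v_r$, and the new optimal value tends to the old one as $\eta\to0$. We may therefore assume that the hollows are pairwise disjoint and contained in $\operatorname{int}(\mathcal F)$. Normalize so that $v(p,\mathcal G)=0$.

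Next discard every hollow on which $p\ge0$. This leaves $v$ unchanged and cannot increase $v_r$. On each remaining hollow, $p$ is negative somewhere inside and nonnegative on the boundary. So a small linear perturbation of $p$ has a local minimizer inside each of them. By Sard's theorem, the perturbation can be chosen to make all critical points nondegenerate. Bézout's theorem then shows that at most $(d-1)^n$ hollows remain.

Let $\mathcal A$ be the set of all remaining constraints. Given $\omega=(c,s)$ and $\Lambda$ feasible of order $d+4$, put $w:=\Lambda(E_\omega)^{1/4}\ge h$ and $\gamma_a:=s_a^2$. Cauchy–Schwarz gives (5). By Lemma 4,
$$\Lambda(p)\ge-Cw^3\ge-Ch^{-1}\Lambda(E_\omega).$$
Apply Lemma 3 with $B=C/h$ and $\nu$ proportional to $r/\log r$. ∎

## 3 Counterexamples

We first show that the exponent in Theorem 2 cannot be improved. The idea is to place a difficult cubic on the boundary of a hollow whose radius is about $1/r$.

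**Theorem 3** *Let $n\ge15$ and let $\mathcal F$ be the unit ball, with $m=1$. There is $c_0>0$ such that, for every sufficiently large $r$, one spherical hollow and one nonzero cubic $p$ satisfy*
$$v(p,\mathcal G)-v_r(p,\mathcal G)\ge\frac{c_0\|p\|}{r^3\log^{12}r}.$$

*Proof* The Choi–Lam form
$$Q(y):=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2+y_4^4-4y_1y_2y_3y_4$$
is nonnegative and not SOS [6]. The form $\|y\|^4$ has a positive definite Gram matrix in the ten quadratic monomials. So for large $A$ there is a vector $q(y)$ of $n-5\ge10$ quadratic forms with $A\|y\|^4-Q(y)=\|q(y)\|^2$.

For $u=(y,\xi)\in\mathbb R^4\times\mathbb R^{n-5}$, let
$$\Psi(u):=\frac{(2u,\,1-\|u\|^2)}{1+\|u\|^2},$$
which parametrizes the unit sphere minus a point. After division by $1+\|u\|^2$, each of $1$, $u_i$ and $\|u\|^2$ is an affine function of $\Psi(u)$. Hence there is a polynomial $f$ of degree at most three on $\mathbb R^n$ with
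$$(1+\|u\|^2)^3f(\Psi(u))=\|\xi\|^2-2\xi^Tq(y)+A\|u\|^4=\|\xi-q(y)\|^2+Q(y)+A(\|u\|^4-\|y\|^4).$$
The minimum of $f$ on the unit sphere is 0. Along $\zeta(y):=\Psi(y,q(y))$,
$$f(\zeta(y))=Q(y)+O(\|y\|^6).\tag{10}$$

Put $\delta:=1/(16r)$ and define
$$g(x):=\|x\|^2-\delta^2,\qquad p(x):=g(x)+\kappa\delta^3f(x/\delta).$$
For $\delta\le\|x\|\le1$, integrating along a radius gives
$$\delta^3f(x/\delta)\ge-C\|x\|^2(\|x\|-\delta)\ge-Cg(x).$$
So for a small fixed $\kappa>0$, we have $v(p,\mathcal G)=0$ and $\|p\|\le C$.

Let $\varepsilon:=-v_r(p,\mathcal G)$. We may assume $\varepsilon\le\delta^3$. Since $\mathcal G$ has interior, the relaxation is strictly feasible, and duality gives
$$p+\varepsilon=\sigma_0+\sigma_1f_1+\sigma'g\in\mathcal M_r.$$
Choose a vector $S$ of polynomials of degree at most $r$ with $\|S(x)\|^2=\sigma_0(x)+(1-\delta^2)\sigma_1(x)$. Then $\|S(x)\|\le C$ for $\delta\le\|x\|\le1/2$, and
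$$\|S(\delta z)\|^2=\kappa\delta^3f(z)+\varepsilon\qquad(\|z\|=1).\tag{11}$$

We claim that $S$ is close to a polynomial of logarithmic degree on the small sphere. Let $\Gamma$ be the maximum of $\|S(x)\|$ over $\|x\|\le1/2$. By Bernstein's growth inequality [4], a polynomial of degree at most $r$ that is bounded by $\Gamma$ on $[-1/2,1/2]$ is bounded by $3\Gamma$ on the complex disk $|t|\le1/(2r)$. By Cauchy's estimate, the homogeneous part of degree $j$ of $S(\delta z)$ has norm at most $3\Gamma8^{-j}$ when $\|z\|=1$. Comparing $S(tz)$ with $S(\delta z)$ for $0\le t\le\delta$ gives $\Gamma\le C+3\Gamma/7$. Hence $\Gamma\le C$.

Let $\tilde S(z)$ be the truncation of $\delta^{-3/2}S(\delta z)$ to degree $D:=\lceil2\log r\rceil$, with $\log$ the natural logarithm. The discarded terms are $O(r^{-2})$ on the unit sphere, so (11) becomes
$$\|\tilde S(z)\|^2=\kappa f(z)+\varepsilon\delta^{-3}+O(r^{-2})\qquad(\|z\|=1).\tag{12}$$

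The vector fields $z_i\partial_j-z_j\partial_i$ span the tangent spaces of the sphere and do not raise degrees. By Bernstein's trigonometric inequality [4], each increases the supremum norm on the sphere of a polynomial of degree at most $D$ by a factor of at most $D$. Thus the third derivatives of $\tilde S\circ\zeta$ are $O(D^3)$ near 0.

Fix a small $\eta>0$, put $\rho:=\eta D^{-3}$, and suppose that $\varepsilon\le\eta\rho^4\delta^3$. Let $P$ be the quadratic Taylor polynomial at 0 of $y\mapsto\rho^{-2}\tilde S(\zeta(\rho y))$. Its remainder on $\|y\|\le1$ is $O(\rho D^3)=O(\eta)$. By (10) and (12), for large $r$,
$$\big|\,\|P(y)\|^2-\kappa Q(y)\big|\le C\eta\qquad(\|y\|\le1).$$
The cone of SOS polynomials of degree at most four is closed and does not contain $Q$. So this is impossible for a sufficiently small fixed $\eta$. Hence $\varepsilon>\eta^5D^{-12}\delta^3$. ∎

Theorems 2 and 3 leave a logarithmic gap. When the axis ratios are unrestricted, Theorems 1 and 3 only place the uniform exponent between 2 and 3, and we do not know its value.

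Once the hollows may intersect, there is no uniform rate at all.

**Counterexample 1** Let $\mathcal F$ be the unit ball and $p(x):=\|x\|^2$. Fix $r$, and let $L$ be the average over the ball of radius $1/4$. By compactness, there is $\delta\in(0,1/2)$ such that
$$L(s^2\|x-b\|^2)\ge\delta^2L(s^2)$$
for all polynomials $s$ of degree less than $r$ and all $\|b\|\le1/2$. Cover the ball of radius $1/2$ by finitely many open balls of radius $\delta$ centered in it, and delete them from $\mathcal F$. Then $v(p,\mathcal G)\ge1/4$. However, $L$ is feasible of order $r$, so $v_r(p,\mathcal G)\le1/16$.

## 4 Mixed-Integer Polynomial Programming

In [20, Section 4], the slabs between consecutive values of one integer variable are viewed as limits of hollows. With several discrete variables these slabs intersect, so Theorem 1 does not apply. Its proof still works, because the coordinates can be rounded independently.

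Let $\rho:=n^{-1/2}$ and $\mathcal G:=D_1\times\dots\times D_n$. Here each $D_i\subseteq[-\rho,\rho]$ is a finite union of points and closed intervals that contains $\pm\rho$. After rescaling, this covers bounded continuous, integer and semicontinuous variables. Describe $\mathcal G$ by the ball constraint, the bounds $\rho^2-x_i^2\ge0$, and one split inequality
$$(x_i-a)(x_i-b)\ge0$$
for each gap $(a,b)$ of $D_i$. At order one, these are the inequalities of Buchheim and Wiegele [5].

**Theorem 4** *With this description,*
$$v(p,\mathcal G)-v_r(p,\mathcal G)\le C\|p\|\,r^{-2}\qquad(r\ge d),$$
*where $C$ depends only on $n$ and $d$.*

*Proof* Normalize $p$ as in Section 2. Let $\Lambda$, $\bar x$ and $\sigma$ be as in the proof of Theorem 1. Then $\bar x\in[-\rho,\rho]^n$. If $\bar x_i$ lies in a gap $(a,b)$, round it randomly to $a$ or $b$ with mean $\bar x_i$. The variance of this rounding is $(\bar x_i-a)(b-\bar x_i)$. By the split inequality, it is at most $\Lambda((x_i-\bar x_i)^2)$.

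We obtain a random point $\xi\in\mathcal G$ with mean $\bar x$ and $\mathbb E\|\xi-\bar x\|^2\le\sigma^2$. Hence $0\le\mathbb E\,p(\xi)\le p(\bar x)+C\sigma^2$, and Lemma 1 gives $\Lambda(p)\ge-C\sigma^2$. Neither Lemma 1 nor Lemma 3 uses the non-intersecting assumption. So Lemma 3 applies with $\mathcal A=\emptyset$ and $B=Ch^{-2}$. ∎
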